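# Neutral Noise and the Limits of Preprocessing for Minimum-Flip Perfect Phylogenies

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum flip-cost objective fits a perfect phylogeny to a noisy mutation matrix, charging $w_P$ for each $0\to1$ correction and $w_N$ for each $1\to0$ correction. Satas, Myers and Shah showed that it is statistically inconsistent under independent errors, because some trees absorb errors more cheaply than others. We ask whether any noise, natural or manufactured, is absorbed equally by all trees.

We answer this question for complete binary matrices on $n\ge10$ cells. If $w_N<(n-2)w_P$, a matrix has the same cost on all rooted binary trees only when every column is uninformative, meaning that it has $0$, $1$ or $n$ ones. If $w_N\ge(n-2)w_P$, the insertion-only regime, there is exactly one further possibility: all pairs of cells may occur as columns, equally often. Outside that regime, consider any error process that acts on mutations separately, with arbitrary dependence across cells. If it can make a truncal or private mutation informative, the objective is inconsistent for some tree and edge lengths.

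The classification decides when the objective can be repaired by changing its input. For $n\ge10$ and independent errors with known rates in $(0,1/2)$, some rule replacing each column by nonnegatively weighted complete binary columns restores consistency for all trees and edge lengths **if and only if** $w_N\ge(n-2)w_P$. The repair is explicit and uses only the false positive rate.

**Keywords and phrases** Perfect Phylogeny, Minimum Flip, Phylogenetic Inconsistency, Tree Shape Bias, Hierarchical Clustering

## 1 Introduction

Under the perfect phylogeny model, the cells that carry a mutation form a clade. Sequencing errors destroy this structure, and a standard response is to choose the tree on which it can be restored with the cheapest set of flips [2]. Satas, Myers and Shah [9] proved that this estimator is inconsistent when entries are corrupted independently. A corrupted column may resemble a clade of one tree and no clade of another, so even signal-free noise favors some trees.

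Independent errors are only one kind of noise. Errors may be cell-specific or correlated. An analyst can also reshape them by discarding rare mutations, reweighting columns, denoising each column, or randomizing it on purpose. It is therefore natural to ask whether there is *any* noise toward which the flip objective is impartial. For two-state parsimony there is: uniformly random columns give every binary tree the same expected score [10, 5]. If flip costs had such a neutral background, one could hope to steer the actual errors toward it.

We determine all neutral backgrounds on $n\ge10$ cells (Theorem 5). They contain no informative column unless $1\to0$ flips are so expensive that they are never needed. In that regime, one nontrivial background exists up to scale: the uniform distribution on pairs of cells.

This has two consequences for $n\ge10$. First, inconsistency does not depend on errors being independent across cells (Theorem 9). Second, under independent errors with positive rates, column-wise preprocessing into complete binary columns can repair the objective exactly when $w_N\ge(n-2)w_P$ (Theorem 10). In particular, no such preprocessing repairs the unweighted minimum-flip objective. The repair for insertion-only weights also shows that assigning each column to a single best edge does not by itself force inconsistency.

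### 1.1 Related work

**Bias of flip objectives.** The closest work is [9]. Its Theorem 7 proves inconsistency for all weights under independent errors with positive rates. We use its model and its edge concentration argument, and extend its conclusion, for $n\ge10$, to general error processes and preprocessed data. Wilkinson et al. [13] had earlier observed that minimum-flip supertrees tend to favor unbalanced input trees.

**Neutral and corrected data in parsimony.** Steel [10] showed that the parsimony score of a uniformly random binary character has the same distribution on every binary tree. Fischer et al. [5] studied the shape bias that remains in the optimal tree. Steel, Hendy and Penny [11] made parsimony consistent by transforming the observed pattern frequencies. Their transformation is nonlinear and uses the whole data set, whereas the rules studied here act on one column at a time.

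**Hierarchical clustering and consistent estimators.** On columns with two ones, the insertion-only flip cost is a shift of Dasgupta's clustering cost [4]. All binary trees have the same Dasgupta cost on a clique [4, Theorem 3], and this property is central to the theory of admissible clustering objectives [3]. Our repair rests on it and on the triplet form of the cost [12, Claim 1]. The main new step is the converse, that there are no other neutral backgrounds. Consistent estimation by a different objective is already known: Han and Molloy [6] recover the unrooted tree from quartets.

## 2 Background

### 2.1 Perfect phylogenies and flip costs

Let $V$ be a set of $n$ cells. We identify a column with its *pattern* $y\subseteq V$, the set of cells in state 1. A *tree* is a rooted binary tree on $V$, identified with its set of clades. These include the singletons and the trunk clade $V$. The flip cost of $y$ on $T$ is
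$$C(T,y)=\min_{D\in T}\big(w_P|D\setminus y|+w_N|y\setminus D|\big),\qquad w_P,w_N>0 .$$
The minimum flip-cost perfect phylogeny (MFCP) objective sums this cost over columns. Patterns of size $0$, $1$ or $n$ cost the same on all trees. All other patterns are *informative*.

We call the weights *insertion-only* if $w_N\ge(n-2)w_P$. This is exactly the range in which, on every tree, every informative pattern has an optimal correction without $1\to0$ flips.

A tree *displays* $ab|c$ if some clade contains $a$ and $b$ but not $c$. Let $\tau_T(a,b)$ be the size of the smallest clade containing $a$ and $b$, minus two. Equivalently, it counts the other cells $c$ for which $T$ does not display $ab|c$.

► **Lemma 1** (Costs of pairs). *We have $C(T,\{a,b\})=\min\{w_N,\,w_P\tau_T(a,b)\}$. For any numbers $\omega_{ab}$,*
$$\sum_{\{a,b\}}\omega_{ab}\,\tau_T(a,b)=\sum_{\{a,b,c\}}\big(\omega_{ab}+\omega_{ac}+\omega_{bc}-\omega_{T(a,b,c)}\big),\tag{1}$$
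*where $T(a,b,c)$ is the pair that $T$ groups together within the triple. In particular, $\sum_{\{a,b\}}\tau_T(a,b)=2\binom n3$ for every $T$.*

**Proof.** The cheapest clade containing both cells costs $w_P\tau_T(a,b)$. Any other clade costs at least $w_N$, which $\{a\}$ attains. Identity (1), from [12], follows by exchanging the order of summation. ◀

### 2.2 Error processes and preprocessing

The true tree $T^*$ has edge lengths $p_D>0$, indexed by its clades and summing to one. Each mutation independently has true pattern $D$ with probability $p_D$. It is *truncal* if $D=V$ and *private* if $|D|=1$.

An *error process* is any array $Q(y\mid x)\ge0$. It gives the expected weight of columns with pattern $y$ produced by a mutation with true pattern $x$. It does not depend on $T^*$ or $\mathbf p$. The expected cost per mutation is
$$\bar C(T\mid T^*,\mathbf p)=\sum_{x\in T^*}p_x\sum_y Q(y\mid x)\,C(T,y).$$
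Under *independent errors*, each 1 is lost with probability $\alpha$ and each 0 becomes 1 with probability $\beta$. We write $\Pr(\hat x\mid x)$ for this process.

► **Definition 2** (Global consistency). *The objective is **globally consistent** under $Q$ if $T^*$ is the unique minimizer of $\bar C(\cdot\mid T^*,\mathbf p)$ for every $T^*$ and every $\mathbf p$.*

► **Definition 3** (Preprocessing rule). *A **preprocessing rule** is an array $R(y\mid\hat x)\ge0$, the expected weight of output columns $y$ that replace an observed column $\hat x$. Applied after independent errors, it gives the error process $Q(y\mid x)=\sum_{\hat x}R(y\mid\hat x)\Pr(\hat x\mid x)$.*

A rule may be randomized and may depend on $n,\alpha,\beta,w_P,w_N$ and the cell labels. It sees one column at a time, and its outputs have no missing entries.

## 3 Neutral Weightings of the Minimum Flip-Cost Objective

### 3.1 Classification

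► **Definition 4** (Neutrality). *A weighting $\nu\ge0$ of the patterns is **neutral** if $\sum_y\nu(y)C(T,y)$ is the same for all trees $T$.*

► **Theorem 5** (Neutral weightings). *Let $n\ge10$.*

1. *If $w_N<(n-2)w_P$, then $\nu$ is neutral if and only if it vanishes on all informative patterns.*
2. *If $w_N\ge(n-2)w_P$, then $\nu$ is neutral if and only if it is constant on pairs and vanishes on all patterns with $3\le|y|\le n-1$.*

Some lower bound on $n$ is necessary. For $n=4$ and unit weights, the six pairs and four triples together cost 8 on every tree.

**Intuition: opposing biases can be squared.** In the four-cell example, pairs favor the balanced shape and triples favor the caterpillar, and the two effects cancel. We must rule out every cancellation of this kind. To do so, we place two four-leaf subtrees in one tree and vary their shapes independently. At each score threshold, the mixed difference is a product of two terms with the same sign, so nothing cancels. This excludes a whole range of pattern sizes. Rearrangements near the root exclude most of the others.

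### 3.2 Decomposition by pattern size

For the proof, scale the weights so that $w_P=1$ and $w_N=L$. Given $y$, define the *score* of a set $D$ and the best score in a tree by
$$s(D)=L|D\cap y|-|D\setminus y|,\qquad M_T(y)=\max_{D\in T}s(D).$$
Then $C(T,y)=L|y|-M_T(y)$. When $|y|=k$, the trunk clade has score
$$r_k=(L+1)k-n .$$
Let $S_T(k)=\sum_{|y|=k}M_T(y)$, and let $\nu_k$ be the mean of $\nu$ over patterns of size $k$. A *comparison* is a linear combination $\Delta(k)$ of the functions $S_T(k)$ whose coefficients sum to zero.

► **Lemma 6.** *If $\nu$ is neutral, then $\sum_{k=2}^{n-1}\nu_k\Delta(k)=0$ for every comparison $\Delta$.*

**Proof.** Relabeling the cells permutes the trees, so every relabeling of $\nu$ is neutral. Averaging over relabelings shows that $\sum_k\nu_kS_T(k)$ does not depend on $T$. The terms $k=0,1,n$ do not depend on $T$ either. ◀

We call $k$ *cleared* once we know that $\nu_k=0$. Since $\nu\ge0$, the weighting then vanishes on all patterns of size $k$. If $\Delta$ is nonnegative on all uncleared sizes, or nonpositive on all of them, Lemma 6 clears every $k$ with $\Delta(k)\ne0$.

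Suppose two trees differ in one clade each, $F$ and $F'$. The *gain* of $F$ on $y$ is the amount by which $s(F)$ exceeds the best score of a shared clade, or zero if it does not. The difference of the two best scores is the gain of $F$ minus the gain of $F'$. Scores add over disjoint sets, which gives the following test.

> **(★)** A clade has positive gain only if both of its children have positive score and its sibling has negative score.

### 3.3 A four-leaf comparison and its square

Let $H=\{a,b,c,d\}$ be a clade, with shape either $\mathrm{bal}=((a,b),(c,d))$ or $\mathrm{cat}=((a,(c,d)),b)$. For each shape, let $N(j,t)$ count the patterns on $H$ with $j$ ones for which every clade contained in $H$ scores less than $t$. Put
$$h(j,t)=N_{\mathrm{cat}}(j,t)-N_{\mathrm{bal}}(j,t).$$

A pattern contributes $+1$ when $\{a,b\}$ reaches $t$ and no shared clade inside $H$ does. It contributes $-1$ when the same holds for $\{a,c,d\}$. By (★), the following list is complete.

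| States of $a,b,c,d$ | Condition | $j$ | Range of $t$ | Contribution |
|---|---|---|---|---|
| 1100 | none | 2 | $(\max\{L,2L-2\},\,2L]$ | $+1$ |
| 1110, 1101 | $L<1$ | 3 | $(\max\{L,3L-1\},\,2L]$ | $+2$ |
| 1010, 1001 | $L>1$ | 2 | $(\max\{L,2L-2\},\,2L-1]$ | $-2$ |
| 1011 | none | 3 | $(\max\{2L,3L-1\},\,3L]$ | $-1$ |

For $t>2L$, only the last row applies. For $t\le2L$, either all applicable rows are positive (when $L\le1$) or all have $j=2$ (when $L>1$). Hence
$$h(j,t)\,h(j',t)\ge0\qquad\text{for all }j,j',t.\tag{2}$$
Also, for $j\in\{2,3\}$, we have $|h(j,t)|=1$ when $t$ is just below $jL$.

Now fix the tree outside $H$. Let $\mu$ be the best score of a clade not contained in $H$. It depends only on $j=|y\cap H|$ and $z=y\setminus H$. Using $M-M'=\int(\mathbf 1\{M'<t\}-\mathbf 1\{M<t\})\,dt$, we obtain
$$S_{\mathrm{bal}}(k)-S_{\mathrm{cat}}(k)=\sum_{j+|z|=k}\ \int_{\mu}^{\infty}h(j,t)\,dt.\tag{3}$$

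► **Lemma 7** (Squaring). *Let $\nu$ be neutral, $n\ge8$ and $j\in\{2,3\}$. If $2j\le k\le n-8+2j$ and $r_k<jL$, then $\nu_k=0$.*

**Proof.** Take disjoint four-leaf clades $H_1,H_2$ and fix the rest of the tree. Let $\mu$ now be the best score of a clade contained in neither. It depends only on the counts $j_1,j_2$ in these clades and the pattern $z$ outside them. The argument for (3) gives, for every size $\ell$,
$$\big(S_{\mathrm{bal,bal}}-S_{\mathrm{bal,cat}}-S_{\mathrm{cat,bal}}+S_{\mathrm{cat,cat}}\big)(\ell)=-\sum_{j_1+j_2+|z|=\ell}\ \int_\mu^\infty h(j_1,t)h(j_2,t)\,dt .$$
By (2), every term in the sum is nonnegative. It suffices to choose the surrounding tree so that one term with $\ell=k$ is positive.

Start from $H_1$ and attach $n-8-(k-2j)$ leaves above it, one at a time. Attach $H_2$ next, and then the remaining $k-2j$ leaves, one at a time. Let $z$ consist of these last leaves, and take $j_1=j_2=j$.

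Singletons score at most $L$. Clades containing $H_1$ but not $H_2$ score at most $s(H_1)<jL$. Clades containing both score at most $r_k<jL$. Thus $\mu<jL$, and the integrand equals 1 just below $jL$. ◀

The remaining sizes are cleared in Appendix A, which completes the proof of Theorem 5. When $L\le n-5$, the argument combines Lemma 7 with (3) and with comparisons at the root. When $L>n-5$, three explicit comparisons suffice.

### 3.4 Inconsistency extends beyond independent errors

The following is the edge concentration argument of [9, Lemma 8], stated for a general error process.

► **Lemma 8.** *Let $x$ be a clade of both $T$ and $T^*$. If $\sum_yQ(y\mid x)\big(C(T,y)-C(T^*,y)\big)<0$, then $\bar C(T\mid T^*,\mathbf p)<\bar C(T^*\mid T^*,\mathbf p)$ whenever $p_x$ is close enough to 1.*

**Proof.** The cost difference tends to this negative sum as $p_x\to1$. ◀

► **Theorem 9** (Arbitrary error processes). *Let $n\ge10$ and let $Q$ be an error process. Suppose $Q(y\mid x)>0$ for some informative $y$, where $x$ is $V$ or a singleton. If the weights are insertion-only, assume also that $|y|\ge3$. Then for some true tree and edge lengths, an incorrect tree has strictly lower expected cost than the true tree.*

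**Proof.** By Theorem 5, $Q(\cdot\mid x)$ is not neutral, so it gives some tree $T$ a lower cost than another tree $T^*$. Every tree contains $x$, so Lemma 8 applies. ◀

## 4 Repairing the Objective by Preprocessing

► **Theorem 10** (Repair dichotomy). *Let $n\ge10$ and let errors be independent with rates $\alpha,\beta\in(0,1/2)$. Some preprocessing rule makes the MFCP objective globally consistent if and only if $w_N\ge(n-2)w_P$.*

The two directions are Propositions 11 and 12.

### 4.1 Insertion-only weights can be repaired

The *pair rule* replaces an observed column $\hat x$ by the pairs $\{a,b\}$, with weights
$$W_{ab}(\hat x)=\begin{cases}1-\beta&\text{if both }a\text{ and }b\text{ are in }\hat x,\\ \beta&\text{if neither is in }\hat x,\\ 0&\text{otherwise.}\end{cases}$$
The second case may seem surprising, since it creates a shared mutation from a shared absence. Its role is to turn the effect of false positives into the neutral background of Theorem 5.

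► **Proposition 11.** *Let $n\ge3$, let the weights be insertion-only, and let errors be independent with $\theta=1-\alpha-\beta>0$. The pair rule makes the objective globally consistent. Let $p_{\min}$ be the least length of an informative clade of $T^*$. Given*
$$m\ge\frac{2\ln(n^3/\delta)}{\theta^4p_{\min}^2}$$
*mutations, with probability at least $1-\delta$ the tree $T^*$ is the unique minimizer of the preprocessed cost and can be found in polynomial time.*

**Proof.** Viewing patterns as binary vectors, $W_{ab}(\hat x)=(\hat x_a-\beta)(\hat x_b-\beta)+\beta(1-\beta)$. Given the true pattern $x$, the two factors are independent, with means $\theta x_a$ and $\theta x_b$. The expected weight of $\{a,b\}$ is therefore
$$\omega_{ab}=\beta(1-\beta)+\theta^2\sum_{D\in T^*:\ a,b\in D}p_D .$$
If $T^*$ displays $ab|c$, then $\omega_{ab}$ exceeds both $\omega_{ac}$ and $\omega_{bc}$ by at least $\theta^2p_{\min}$.

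By Lemma 1, the expected cost of $T$ is $w_P$ times (1). The true tree minimizes every summand of (1). Any other tree differs from it on some triple, and so has strictly larger cost.

The same argument applies to the empirical weights, provided the true pair is strictly heaviest in every triple. Each difference $W_{ab}-W_{ac}$ lies in $[-1,1]$. By Hoeffding's inequality [7], each of the $2\binom n3$ required inequalities fails with probability at most $\exp(-m\theta^4p_{\min}^2/2)$. A union bound gives the stated probability. When all the inequalities hold, the heaviest pairs give the triplets of $T^*$, from which the algorithm of [1] builds $T^*$ in polynomial time. ◀

### 4.2 No other weights can be repaired

The failure is uniform over rules. It does not come from choosing more extreme edge lengths for better rules.

► **Proposition 12.** *Let $n\ge10$, $w_N<(n-2)w_P$ and $\alpha,\beta\in(0,1/2)$. There is an $\varepsilon>0$, depending only on these parameters, with the following property. For every preprocessing rule, some true tree fails to be the unique minimizer of the expected cost whenever its trunk has length $p_V\ge1-\varepsilon$.*

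**Proof.** If the rule never outputs an informative pattern, all trees tie. Otherwise $Q(\cdot\mid V)$ has positive weight on informative patterns, because $\Pr(\hat x\mid V)>0$ for every $\hat x$. Ignore uninformative outputs and rescale the rule so that this weight is 1.

For a probability distribution on informative patterns, consider the largest difference between the expected costs of two trees. This is a continuous function on a compact simplex, and it is positive by Theorem 5. It is therefore at least some $c>0$. Choose $T$ and $T^*$ so that $T$ is cheaper by at least $c$ under $Q(\cdot\mid V)$.

Let $K=\max_{x,\hat x}\Pr(\hat x\mid x)/\Pr(\hat x\mid V)$. Then $Q(y\mid x)\le K\,Q(y\mid V)$ for all $x$ and $y$. Flip costs lie between $0$ and $B=n\max\{w_P,w_N\}$, so
$$\bar C(T\mid T^*,\mathbf p)-\bar C(T^*\mid T^*,\mathbf p)\le-(1-\varepsilon)c+\varepsilon KB .$$
This is negative for small $\varepsilon$, and none of $c$, $K$, $B$ depends on the rule. ◀

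► **Remark 13** (Missing entries). The restriction to complete columns matters. Suppose the solver accepts missing entries and fills them at no cost. A column with states $1,1,0$ on $a,b,c$ and no other entries costs $0$ if $T$ displays $ab|c$, and $\min\{w_P,w_N\}$ otherwise. Giving each such column the weight $W_{ab}$ reproduces (1) up to a constant factor. With missing entries, the guarantees of Proposition 11 are therefore available for all weights.

### 4.3 The repair needs information about the error rates

The pair rule does not use $\alpha$, but its use of $\beta$ cannot simply be dropped.

► **Proposition 14.** *For $n\ge3$ and any weights, no single preprocessing rule is globally consistent for all $(\alpha,\beta)$ in a nonempty open subset of $(0,1/2)^2$.*

**Proof.** Suppose such a rule exists. Partition $V$ into three subtrees, and let $T_1=((X,Y),Z)$ and $T_2=(X,(Y,Z))$. Applying Lemma 8 in both directions shows that these trees have equal expected cost conditional on any shared clade.

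Let $G(u,v)$ be their expected cost difference after preprocessing when the observed entries are independent, with mean $u$ on $X\cup Y$ and mean $v$ on $Z$. This is a polynomial. The shared clade $Z$ gives $G(\beta,1-\alpha)=0$ on an open set, so $G$ vanishes identically.

The only unshared clade of $T_1$ is $X\cup Y$, and it gives the cost difference $G(1-\alpha,\beta)=0$. Thus $T_2$ ties with $T_1$ whenever $T_1$ is the true tree, a contradiction. ◀

## 5 Discussion

On ten or more cells, the bias identified in [9] cannot be balanced by any nonnegative mixture of informative complete columns, unless the weights are insertion-only. Filtering, reweighting and column-wise denoising may reduce this bias, but they cannot eliminate it for all trees and edge lengths. With insertion-only weights, the clique identity from hierarchical clustering supplies the only informative neutral background, and that one background is enough for a repair.

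Our negative results are worst-case statements. They do not say that every tree fails, or how often failure occurs in real data. They also concern rules that treat columns separately and use nonnegative weights. A procedure that sees the whole matrix could estimate the tree by other means and output its clades, and negative weights could invert independent errors exactly.

Three questions remain open. We have not classified neutral weightings for $5\le n\le9$. We have not classified the consistent error processes that leave all truncal and private mutations uninformative. Finally, we do not know whether new neutral backgrounds appear when the ratio $w_N/w_P$ varies between columns, as it would with mutation-specific error rates.

## A Proofs and derivations

This appendix proves Theorem 5. Throughout, $n\ge10$, the weighting $\nu$ is neutral, and $2\le k\le n-1$. We write $u^+=\max\{u,0\}$.

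### A.1 Two further comparisons

**The root comparison.** Fix a subtree $A$ on $n-2$ leaves, and let $b,c$ be the other leaves. Compare $(A,(b,c))$ with $((A,b),c)$. The difference is $G_1(k)-G_2(k)$, where $G_1$ and $G_2$ are the total gains of $\{b,c\}$ and $A\cup\{b\}$ over patterns of size $k$. By (★):

- The clade $\{b,c\}$ has positive gain exactly when $b,c\in y$ and every shared clade scores less than $2L$. In particular, this requires $r_k<2L$.
- The clade $A\cup\{b\}$ has positive gain only if $b\in y$, $c\notin y$ and $s(A)=r_k-L+1>0$.

**The exchange comparison.** Fix a subtree $A$, a leaf $b$ and a two-leaf clade $E$. Within a fixed surrounding tree, let $\Delta(k)$ be the value of $S_T(k)$ with the subtree $((A,b),E)$, minus its value with $((A,E),b)$. For $L\ge1$, (★) shows that a gain requires $s(A)>0$ and one of the following:

- **(i)** $b\in y$ and $E\cap y=\emptyset$, with the gain going to $A\cup\{b\}$;
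- **(ii)** $b\notin y$ and $|E\cap y|=1$, with the gain going to $A\cup E$;
- **(iii)** $b\notin y$ and $E\subseteq y$, with the gain going to $A\cup E$.

► **Lemma 15.** *Let $L\ge1$, and let $A$ be a caterpillar on $n-3$ leaves. The exchange comparison satisfies $\Delta(k)=0$ if $r_k\le L-2$, and $\Delta(k)\le-1$ if $r_k\ge2L$.*

**Proof.** In each of (i)–(iii), $s(A)\le r_k-(L-2)$. This proves the first claim.

Suppose $r_k\ge2L$. Write the pattern on $A$ as a binary word $z$ of length $n-3$, read from the bottom of the caterpillar. Let $|z|$ be its number of ones and $s(z)$ its score. Let $\gamma(z)$ be the maximum of $-s(v)$ over all suffixes $v$ of $z$, including the empty and full suffixes. The best prefix then scores $s(z)+\gamma(z)$. Put $\psi(u)=\min\{1,u^+\}$.

In (i) and (ii), $s(z)=r_k-L+2\ge L+2$, so the best shared clade scores $s(z)+\max\{\gamma,L-2\}$. The gain in (i) is $\psi(L-\gamma)+\psi(L-1-\gamma)$. Each of the two patterns in (ii) has gain $\psi(L-1-\gamma)$.

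In (iii), $s(z)=r_k-2L+1\ge1$, so the best shared clade scores $s(z)+\max\{\gamma,2L-1\}$. The gain is $\psi(2L-\gamma)$. Therefore
$$\Delta(k)=\sum_{|z|=k-1}\big[\psi(L-\gamma(z))-\psi(L-1-\gamma(z))\big]-\sum_{|z|=k-2}\psi(2L-\gamma(z)).$$

Let $\Phi_q$ be the sum of $\psi(L-\gamma)$ over words of length $q$ with $k-1$ ones. Appending a letter gives Lindley's recursion [8]:
$$\gamma(z0)=\gamma(z)+1,\qquad\gamma(z1)=(\gamma(z)-L)^+ .$$
Since $L\ge1$, we have $\psi(L-\gamma(z1))=\psi(2L-\gamma(z))$. Splitting $\Phi_{n-2}$ by the *last* letter thus gives
$$\Delta(k)=\Phi_{n-3}-\Phi_{n-2}.$$

Now split $\Phi_{n-2}$ by the *first* letter. If $z$ has length $n-3$ and $k-1$ ones, then $s(z)>1$, so $\gamma(0z)=\gamma(z)$. Words beginning with 0 therefore contribute exactly $\Phi_{n-3}$. The word $1\,0^{\,n-1-k}\,1^{\,k-2}$ has no suffix of negative score, because $r_k-2L+1\ge1$. It contributes a further $\psi(L)=1$. All other terms are nonnegative, so $\Delta(k)\le-1$. ◀

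### A.2 The case $L<1$

**Step 1.** Since $r_4<r_5<2L$, Lemma 7 with $j=2$ clears sizes 4 and 5. With $j=3$, it clears every $k$ with $6\le k\le n-2$ and $r_k<3L$.

**Step 2.** Use comparison (3) in a tree that has a three-leaf clade disjoint from $H$. A nonzero term requires $j\le3$ and $\mu<3L$. Thus $r_k<3L$, and both $H$ and the three-leaf clade contain a zero, so $k\le n-2$. By Step 1, only sizes 2 and 3 remain in this comparison.

Consider a term with $j=2$ and $|z|\le1$. Clades disjoint from $H$ score at most $L$, and clades containing $H$ score at most $3L-2<L$. So $\mu\le L$, and the term equals $L$. The single term with $j=3$ and $z=\emptyset$ is at least $-L$. Hence
$$\Delta(2)=L,\qquad\Delta(3)\ge(n-4)L-L>0 .$$
This clears both sizes.

**Step 3.** Use the root comparison, with $A$ formed from a balanced four-leaf tree by attaching leaves one at a time. If $G_1(k)>0$, then $r_k<2L$. Also, both two-leaf clades of $A$ must contain a zero, so $k\le n-2$. All such sizes are cleared.

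It remains to show that $G_2(k)>0$ for every uncleared size. Such a size has $k=n-1$ or $r_k\ge3L$.

If $k=n-1$, take $y=A\cup\{b\}$. Otherwise, put zeros on $c$ and on the first $n-1-k$ leaves of $A$, counting the initial four leaves first and the rest in order of attachment. Then $s(A)=r_k-L+1>2L$. Clades with at most two leaves score at most $2L$. Every larger clade of $A$ either contains no ones or contains all the zeros of $A$, so it scores at most $s(A)$. Thus $A\cup\{b\}$ strictly beats every shared clade. All sizes are now cleared.

### A.3 The case $1\le L\le n-5$

**Step 1.** If $r_k<2L$, then
$$k<2+\frac{n-2}{L+1}\le1+\frac n2\le n-4 .$$
Lemma 7 with $j=2$ therefore clears every $k\ge4$ with $r_k<2L$.

**Step 2.** Suppose $L\ge2$, and use (3) with $H$ a child of the top split. Here $h(2,t)$ equals $-1$ on $(2L-2,2L-1]$, equals $+1$ on $(2L-1,2L]$, and vanishes elsewhere. A term with $j=2$ therefore vanishes if $\mu\le2L-2$ or $\mu\ge2L$. Terms with $j=3$ are nonpositive.

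For $k\le3$ and $j\ge2$, we have $\mu\le\max\{L,r_3\}\le2L-2$. This gives $\Delta(2)=0$ and $\Delta(3)=-1$. For $r_k\ge2L$, we have $\mu\ge2L$, so $\Delta(k)\le0$. All other sizes were cleared in Step 1. Thus size 3 is cleared when $L\ge2$.

**Step 3.** We have $r_2\le L-3$. If $L<2$, we also have $r_3\le L-2$. Every uncleared size therefore satisfies $r_k\le L-2$ or $r_k\ge2L$. Lemma 15 clears those of the second kind.

**Step 4.** Only size 2, and size 3 when $L<2$, can remain. These sizes have $r_k\le L-2$, so $G_2(k)=0$ in the root comparison. Take $y$ to consist of $b$, $c$ and $k-2\le1$ leaves of $A$. Every shared clade then scores at most $L$, so $G_1(k)>0$. All sizes are now cleared.

### A.4 The case $L>n-5$

Note that $L>5$ in this case.

**Step 1.** Use the exchange comparison with $|A|=n-6$. The clade $U=A\cup\{b\}\cup E$ then omits three leaves.

If $y$ contains one of these three leaves, $V$ beats each of $A\cup\{b\}$ and $A\cup E$ by at least $L-4>0$. Gains can therefore occur only when $y\subseteq U$, $y$ meets $A$, and one of (i)–(iii) holds.

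For such $y$, the best shared clade is $U$. Indeed, a shared clade $D\subsetneq U$ misses an element of $y$, and $|U\setminus D|\le n-4$, so
$$s(U)-s(D)\ge L-(n-5)>0 .$$
In particular $s(U)>0$. Clades disjoint from $U$ have negative score, and clades strictly containing $U$ score less than $U$.

The gain is thus 2 in (i), 1 for each of the two patterns in (ii), and 1 in (iii). The first two cases cancel, leaving
$$\Delta(2)=0,\qquad\Delta(k)=-\binom{n-6}{k-2}\quad(k\ge3).$$
This clears $3\le k\le n-4$.

**Step 2.** For $i\in\{4,5\}$, let $T_i$ be a tree whose top split has sizes $i$ and $n-i$.

If $k\ge n-3$, every proper clade of $T_i$ omits at least one 1 and at most three 0s. Since $L>3$, we get $M_{T_i}(y)=r_k$ for both trees.

If a pair lies in a proper clade of $T_i$, it has $\tau_{T_i}\le n-6<L$. By Lemma 1, the total cost of all pairs is
$$2\binom n3-(n-2-L)^+\,i(n-i).$$
Since $5(n-5)-4(n-4)=n-9>0$, comparing $T_4$ with $T_5$ clears size 2 whenever $L<n-2$.

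**Step 3.** Compare a caterpillar with $T_4$. Size 2 contributes nothing: either it is cleared, or $L\ge n-2$ and $S_T(2)$ is constant by Lemma 1.

For $k\ge n-3$, every pattern has best score exactly $r_k$ on $T_4$ and at least $r_k$ on the caterpillar. The caterpillar's own clade of size $k$ is a pattern with best score $Lk>r_k$. This clears $n-3\le k\le n-1$.

### A.5 Completing the proof of Theorem 5

Sections A.2–A.4 clear every informative size when $L<n-2$. This proves part 1, whose converse is immediate.

When $L\ge n-2$, Section A.4 clears every informative size except 2. For distinct cells $a,b,c$, compare a tree containing $((a,b),c)$ with the tree obtained by exchanging $b$ and $c$. By Lemma 1, their costs under $\nu$ differ by $\nu(\{a,c\})-\nu(\{a,b\})$. So $\nu$ agrees on any two pairs that share a cell, and hence on all pairs. Conversely, a constant weighting of the pairs is neutral by Lemma 1. This proves part 2. ◀
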